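# Algorithmic Assistance and the Price of Recommendation Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk score informs a judge or a doctor, but it can also make her reluctant to act against it. McLaughlin and Spiess model this reluctance as recommendation dependence and propose withholding scores as a remedy. We determine how much of the inefficiency any algorithm can remove. Suppose that human and machine signals are independent given the outcome, that an uninformative score causes no distortion, and that other scores inflate the relative cost of an error by a factor of up to $\lambda$. Disclosure can then multiply the first-best loss by $\lambda$, and we show that withholding does not improve this worst case. We construct a calibrated, randomly diluted score that lowers the factor to $\rho(\lambda)=(1-(\lambda-1)\lambda^{-\lambda/(\lambda-1)})^{-1}$ without any data on the human's information. No algorithm guarantees more, even with full knowledge of the distribution: we give an example in which distortion cancels the information gain of every algorithm. The constant is Pigou's bound from selfish routing, and equals $4/3$ for $\lambda=2$. We also obtain exact constants for explicit recommendations, with and without a neutral level.

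## 1 Introduction

A doctor who sees a high risk score learns something about her patient. She also learns that sending the patient home will be hard to defend if things go wrong. McLaughlin and Spiess (2022) call such preferences *recommendation-dependent*. They show that these preferences cause over-adherence, and that an algorithm that sometimes stays silent can still do at least as well as the human or the machine alone. These guarantees do not say how close the pair can come to the decision that uses the information of both. In this article, we find the exact worst-case answer.

We work in their principal–agent model, in which a designer chooses what an algorithm reports and a privately informed agent then takes a safe or a risky action. The strength of recommendation dependence is a factor $\lambda>1$, which in their microfoundation is the coefficient of loss aversion. We focus on signals that are independent given the outcome. The *price of recommendation dependence* is the worst-case ratio of the loss under the best algorithm to the first-best loss.

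We first show that strategic silence has the same worst case as full disclosure, namely $\lambda$. This holds even if the designer knows the distribution and may withhold any scores with any probabilities.

We then construct a decision-maker whom no algorithm can help. The machine has valuable information, and she understands it and acts on it. Yet every way of reporting this information produces exactly her unassisted loss, which exceeds the first-best loss by the factor

$$\rho=\rho(\lambda)=\Big(\min_{0\le s\le1}\{s^\lambda+1-s\}\Big)^{-1}=\frac{1}{1-(\lambda-1)\lambda^{-\lambda/(\lambda-1)}}.\tag{1}$$

Our main result is that this example is the worst case. An explicit algorithm guarantees the factor $\rho$ by *diluting* scores: it mixes some low-risk cases in with high-risk ones, and vice versa, and reports the risk of the mixture truthfully. For $\lambda=2$, dilution cuts the worst-case excess loss from 100% of the first-best loss to a third of it. In general, $\rho-1\sim(\lambda-1)/e$ as $\lambda\to1$, and $\rho\sim\lambda/\ln\lambda$ as $\lambda\to\infty$.

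Our results add to work on designing advice for imperfect decision-makers, including miscalibrated scores (Vodrahalli et al., 2022), coarsened scores (Hoong and Dreyfuss, 2025), and designs based on estimated or worst-case responses (Agarwal et al., 2025; McLaughlin and Spiess, 2024). Peng et al. (2024) show limits to complementarity for fixed rules that combine calibrated predictions. Formally, our problem is one of persuasion (Kamenica and Gentzkow, 2011) with a receiver who is privately informed (Kolotilin et al., 2017) and behavioral (Lipnowski and Mathevet, 2018; de Clippel and Zhang, 2022). That garbling can help a behavioral receiver is known from this literature. Closest in method are Babichenko et al. (2021), who randomize over a continuum of signals to hedge against unknown receiver utilities, and Feng et al. (2024, 2026), who derive tight ratios for persuading boundedly rational receivers. Their benchmark is the sender's best scheme, whereas ours is the undistorted decision. The constant (1) is the price of anarchy for routing with polynomial delays of degree $\lambda-1$ (Pigou, 1920; Roughgarden and Tardos, 2002; Roughgarden, 2003). Nachbar and Xu (2020) relate prices of anarchy to signaling in games with several players. Here the constant arises for a single decision-maker.

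Section 2 sets up the model, and Section 3 bounds what silence can achieve. Section 4 gives the lower bound for all algorithms, and Section 5 the matching algorithm. Section 6 turns to explicit recommendations, and Section 7 concludes. Proofs are in the appendix.

## 2 A Model of Implicit Recommendations

We adopt the model in Section 7 of McLaughlin and Spiess (2022). An outcome $Y\in\{\text{good},\text{bad}\}$ has prior $\pi=P(Y{=}\text{bad})\in(0,1)$. The machine observes $X_m$ and the agent observes $X_h$. The principal loses $c_I>0$ if the safe action is taken in the good state, $c_{II}>0$ if the risky action is taken in the bad state, and nothing otherwise.

An algorithm $f$ maps $X_m$ to a message $R$. We allow arbitrary messages and randomization. A message acts as a recommendation through its implied score $\widehat Y=P(Y{=}\text{bad}\mid R)$. The agent knows $f$ and updates correctly, but perceives error costs $c_I+\delta_I(\widehat Y)$ and $c_{II}+\delta_{II}(\widehat Y)$. Here $\delta_I,\delta_{II}:[0,1]\to[0,\infty)$, with $\delta_I$ nonincreasing and $\delta_{II}$ nondecreasing. Ties go to the risky action.

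We write $L(f)$ for the principal's expected loss, $L_0$ for the loss of the unassisted agent, and $L^*$ for the first-best loss, attained by the Bayes decision given $(X_h,X_m)$.

We describe a message by its likelihood ratio $m$ and its distortion $\kappa(m)$,

$$m=\frac{\widehat Y}{1-\widehat Y}\cdot\frac{1-\pi}{\pi},\qquad \kappa(m)=\frac{1+\delta_{II}(\widehat Y)/c_{II}}{1+\delta_I(\widehat Y)/c_I}.$$

The function $\kappa$ is nondecreasing. We set $\lambda=\sup_{0<m<\infty}\max\{\kappa(m),1/\kappa(m)\}$ and take $\lambda>1$. Unless stated otherwise, we maintain two assumptions.

**Assumption 1** (Neutral prior). $\kappa(1)=1$.

**Assumption 2** (Conditionally independent signals). $X_h$ and $X_m$ are independent given $Y$.

The first is the condition under which McLaughlin and Spiess (2022, Proposition 11) guarantee a loss of at most $L_0$. Their leading case, with proportional penalties, is the *step specification*. It has $\pi=p^*=c_I/(c_I+c_{II})$, with $\kappa=\lambda$ for $m>1$ and $\kappa=1/\lambda$ for $m<1$. We return to the second assumption in Section 5. Worst cases are taken over signal distributions with $L^*>0$, holding preferences and the prior fixed.

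The agent's information is summarized by her *type*

$$Z=\frac{c_IP(Y{=}\text{good}\mid X_h)}{c_{II}P(Y{=}\text{bad}\mid X_h)}.$$

The principal wants the risky action when $m\le Z$, but the agent takes it when $m\kappa(m)\le Z$. Types $0$ and $\infty$ know the outcome and make no errors. On $(0,\infty)$, let $\nu(dz)=c_{II}P(Y{=}\text{bad},Z\in dz)$. Then

$$L(f)=\int\big(z\,\alpha_f(z)+\beta_f(z)\big)\,\nu(dz),\qquad L^*=\int V(z)\,\nu(dz).\tag{2}$$

Here $\alpha_f(z)$ is the probability that type $z$ plays safe given the good state, and $\beta_f(z)$ the probability that she plays risky given the bad state. Further, $V(z)=\int\min\{z\,dP_g,dP_b\}$, where $P_g$ and $P_b$ are the laws of $X_m$ in the two states.

## 3 Limits of Strategic Silence

A *withholding algorithm* reports either the true score $P(Y{=}\text{bad}\mid X_m)$ or a single message, "withheld", with probabilities that may depend on $X_m$. This class includes the rules of McLaughlin and Spiess (2022), which withhold an interval of scores.

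**Proposition 1** (Withholding does not improve the worst case). *Full disclosure has $L(f)\le\lambda L^*$. For every $\lambda'<\lambda$, there is a distribution under which every withholding algorithm has $L(f)\ge\lambda'L^*$.*

The reason is that silence is a single message with a single meaning. It can be tuned to help the types who over-adhere to one score. If there is over-adherence at many well-separated scores, silence at the others either leaves it in place or removes information that other types need.

## 4 Dissipation of the Information Gain

One might hope that a richer set of messages could remove the distortion altogether. The following example shows that it cannot.

**Example 1** (A doctor who cannot be helped). Take the step specification with $c_I=c_{II}=1$ and $\lambda=2$. The machine flags all bad cases and half of the good ones. In half of the bad cases, the doctor finds conclusive evidence. In all other cases she sees a reading $T\in[1,2]$, where

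$$P(T\le t\mid\text{bad})=t/4,\qquad P(T\le t\mid\text{good})=t^2/4.$$

Her type is $1$ at the atom $T=1$, and $2T$ otherwise. Alone, doctor and machine each err with probability $1/4$. The first-best decision plays safe on conclusive evidence and on flagged cases with $T=1$. It errs with probability $3/16$.

Now take any message, with probabilities $g$ and $b$ in the good and bad states. Necessarily $m=b/g\le2$. If $m\le1$, the doctor plays risky unless she has conclusive evidence, and the message contributes $b/4$ to the loss. If $m>1$, she also plays safe when $T<m$, and the contribution is

$$\frac12\Big(g\,\frac{m^2}{4}+b\,\frac{2-m}{4}\Big)=\frac b4.$$

Summing over messages, every algorithm has loss exactly $1/4=\frac43L^*$.

**Proposition 2** (Full dissipation).

1. *In the step specification, there is a human signal such that $L(f)=L_0$ for every algorithm $f$ and every machine signal whose likelihood ratios are at most $\lambda$. For one such machine signal, $L_0=\rho L^*$.*
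2. *In every specification and for every $\rho'<\rho$, there is a distribution under which $L(f)\ge L_0\ge\rho'L^*$ for all $f$.*

The first part has the structure of Pigou's network with two roads. Order the agent's types and let $s$ be the share of $\nu$ that follows a message with $m>1$. The loss per unit of bad-state probability is $(\lambda/m)s^\lambda+1-s$. Following is thus a congestible road with average cost $(\lambda/m)s^{\lambda-1}$, and overruling is a road with constant cost one.

The principal would follow only while the *marginal* cost is below one. The agent follows until it reaches $\lambda$, which is where the *average* cost reaches one. A more accurate message widens the congestible road, and additional adherence uses up the whole gain. In transport economics this is the Pigou–Knight–Downs paradox (Arnott and Small, 1994). Here it means that an algorithm can change many decisions, and can be made more accurate, without any effect on expected loss.

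## 5 Diluted Risk Scores

We now construct an algorithm that attains the factor $\rho$. A type over-adheres when her evidence outweighs the score, but by less than the distortion. Weakening the score frees her to overrule it, at a cost to the types who still follow. We randomize the amount of weakening so that no type bears too much of either cost.

Let $s_0=\lambda^{-1/(\lambda-1)}$ be the minimizer in (1), let $q^\circ=\rho s_0^\lambda$, and define

$$\phi(q)=\begin{cases}q,&0\le q\le q^\circ,\\[2pt] \rho\,\big(1-\frac{1-q}{\rho}\big)^\lambda,&q^\circ<q\le1.\end{cases}$$

This function is convex and continuously differentiable. Its slope, which rises from $1$ to $\lambda$, is the factor by which we weaken the evidence. The *diluted score* is formed in three steps.

1. **Pair.** If $X_m$ has likelihood ratio one, report the prior. If the ratio is above one, draw a partner value from the normalized measure $(P_g-P_b)^+$. If it is below one, draw the partner from the normalized $(P_b-P_g)^+$. The unordered pair is independent of $Y$. Given the pair, $X_m$ is a binary signal with likelihood ratios $1/a_1>1$ and $a_0<1$, where $a_0,a_1\in[0,1)$.

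2. **Dilute.** Let $I_j(q)=q-a_j\phi(q)$, with maximizer $\hat q_j$ on $[0,1]$. Raise $q_0$ and $q_1$ from zero, keeping $I_0(q_0)=I_1(q_1)=:i$. Stop when $w=1+i-q_0-q_1$ reaches zero or some $q_j$ reaches $\hat q_j$. Garble the binary signal into messages with the following distribution.

   | Message | Given good | Given bad |
   |---|---|---|
   | $(\text{high},q)$, $q\in[0,q_1]$ | density $a_1\phi'(q)$ | density $1$ |
   | $(\text{low},q)$, $q\in[0,q_0]$ | density $1$ | density $a_0\phi'(q)$ |
   | uninformative | mass $w$ | mass $w$ |

3. **Report** the probability of the bad outcome given the pair and the message.

The first step is the familiar decomposition of a distribution into two-point distributions with the same mean, as in Skorokhod embedding. The reported score is calibrated, and it requires only $\lambda$ and the distribution of $(Y,X_m)$.

**Proposition 3** (The price of recommendation dependence). *The diluted score satisfies $L(f)\le\rho L^*$ for every human signal and every nondecreasing $\kappa:(0,\infty)\to[1/\lambda,\lambda]$ with $\kappa(1)=1$. Consequently, in every specification,*

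$$\sup_P\ \inf_f\ \frac{L(f)}{L^*}=\rho(\lambda).$$

The price therefore depends on preferences only through $\lambda$, and knowing the distribution of the human's information does not lower it. It is $4/3$ for $\lambda=2$, about $1.63$ for $\lambda=3$, and about $2.15$ for $\lambda=5$.

**Example 1** (continued). Here $q^\circ=1/3$ and $\phi(q)=(1+3q)^2/12$ above $q^\circ$. Step 2 gives $q_1=1$, $q_0=1/3$, and $w=0$. A third of the flagged cases keep their score of $2/3$. The others are mixed with a third of the unflagged cases and receive scores $4/(5+3q)$ between $1/2$ and $2/3$. The remaining cases keep their score of zero. With this algorithm, *every* doctor with a conditionally independent signal is within a factor $4/3$ of her own first best.

On a particular distribution, dilution may do worse than disclosure or silence. A designer who knows the distribution can take the best of these options. In the step specification, she obtains $L(f)\le\min\{\rho L^*,L_0,L_m\}$, where $L_m$ is the best machine-only loss. The last two bounds are those of McLaughlin and Spiess (2022, Proposition 11). In Example 1, all three hold with equality for every algorithm.

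Some restriction on the dependence between signals is needed. The unconditional independence and monotonicity assumed in Appendix B of McLaughlin and Spiess (2022) do not suffice.

**Proposition 4** (Conditionally dependent signals). *Drop Assumption 2. For every $\lambda'<\lambda$, there are independent binary signals $X_h,X_m$, with $P(Y{=}\mathrm{bad}\mid X_h,X_m)$ nondecreasing in both, such that $L(f)\ge\lambda'L^*$ for all $f$.*

At the same time, the guarantee survives small violations of Assumption 2.

**Remark 1** (Approximate conditional independence). *Suppose that the law of $X_m$ given $(Y,X_h)$ has a density in $[1/\gamma,\gamma]$ relative to its law given $Y$. Then the diluted score with parameter $\gamma^2\lambda$ satisfies $L(f)\le\gamma^4\rho(\gamma^2\lambda)L^*$.*

## 6 Extension to Explicit Recommendations

In the main model of McLaughlin and Spiess (2022), the distortion is attached to a label. With penalties $\Delta_I=(\lambda-1)c_I$ and $\Delta_{II}=(\lambda-1)c_{II}$, the labels safe, neutral, and risky carry distortions $\lambda$, $1$, and $1/\lambda$, whatever information they convey. We keep Assumption 2, allow any prior, and let the designer assign labels freely and at random.

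Since few labels convey limited information, we change the benchmark. Let $L^*_k$ be the infimum of the loss of an *undistorted* agent over algorithms with $k$ messages.

**Proposition 5** (The price with explicit recommendations).

1. *If the designer either uses the labels safe and risky or deploys no algorithm, then $\sup_P\inf_fL(f)/L_2^*=\rho$.*
2. *If she may use all three labels, then $\sup_P\inf_fL(f)/L_2^*=(1+\rho)/2$.*
3. *With all three labels, $(1+\rho)/2\le\sup_P\inf_fL(f)/L_3^*\le\rho$.*

Against a fixed benchmark, the neutral level thus removes exactly half of the worst-case excess loss. For $\lambda=2$, the price falls from $4/3$ to $7/6$. Unlike the diluted score, the algorithms behind this proposition use the distribution of the human's signal, because a single label can carry only one degree of dilution.

## 7 Conclusion

With conditionally independent signals, the design of an algorithm can reduce the worst-case cost of recommendation dependence from a factor $\lambda$ to the factor $\rho(\lambda)$, and no further. For risk scores, this reduction requires weakening what is reported, since withholding alone achieves none of it. Going below $\rho(\lambda)$ requires a different kind of intervention, such as a label that carries information without blame.

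We leave two questions open. First, we have not determined the exact constant in the third part of Proposition 5. Second, human and machine errors are often positively correlated in practice, while the example behind Proposition 4 has the human correct exactly the machine's false alarms. We do not know whether $\rho(\lambda)$ remains the price when the outcome and both signals are affiliated.

## References

Agarwal, N., A. Moehring, and A. Wolitzky (2025). Designing human-AI collaboration: A sufficient-statistic approach. NBER Working Paper 33949.

Arnott, R. and K. Small (1994). The economics of traffic congestion. *American Scientist*, 82(5).

Babichenko, Y., I. Talgam-Cohen, H. Xu, and K. Zabarnyi (2021). Regret-minimizing Bayesian persuasion. arXiv:2105.13870.

de Clippel, G. and X. Zhang (2022). Non-Bayesian persuasion. *Journal of Political Economy*, 130(10).

Feng, Y., C.-J. Ho, and W. Tang (2024). Rationality-robust information design: Bayesian persuasion under quantal response. *SODA 2024*. arXiv:2207.08253.

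Feng, Y., C.-J. Ho, W. Tang, and T. Wei (2026). Less rational, more transparent: Censorship as (robustly) optimal disclosure. arXiv:2611.29456.

Hoong, R. and B. Dreyfuss (2025). Improving AI-assisted decision-making through calibrated coarsening. Working paper.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review*, 101(6).

Kolotilin, A., T. Mylovanov, A. Zapechelnyuk, and M. Li (2017). Persuasion of a privately informed receiver. *Econometrica*, 85(6).

Lipnowski, E. and L. Mathevet (2018). Disclosure to a psychological audience. *American Economic Journal: Microeconomics*, 10(4).

McLaughlin, B. and J. Spiess (2022). Algorithmic assistance with recommendation-dependent preferences. arXiv:2208.07626. Numbering refers to the October 2025 version.

McLaughlin, B. and J. Spiess (2024). Designing algorithmic recommendations to achieve human-AI complementarity. arXiv:2405.01484.

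Nachbar, J. and H. Xu (2020). The power of signaling and its intrinsic connection to the price of anarchy. arXiv:2009.12903.

Peng, K., N. Garg, and J. Kleinberg (2024). A no free lunch theorem for human-AI collaboration. arXiv:2411.15230.

Pigou, A. C. (1920). *The Economics of Welfare*. Macmillan.

Roughgarden, T. (2003). The price of anarchy is independent of the network topology. *Journal of Computer and System Sciences*, 67(2).

Roughgarden, T. and É. Tardos (2002). How bad is selfish routing? *Journal of the ACM*, 49(2).

Vodrahalli, K., T. Gerstenberg, and J. Zou (2022). Uncalibrated models can improve human-AI collaboration. arXiv:2202.05983.

## Appendix: Proofs

We identify a message with the vector $x=(g,b)$ of its probabilities or densities in the good and bad states. By (2), type $z$ loses $zg$ on it by playing safe and $b$ by playing risky. We use four facts throughout.

*Types.* Any finite measure $\nu$ with compact support in $(0,\infty)$ arises from a human signal, up to a factor that cancels in ratios. For small $\varepsilon$, give $X_h$ the law $\varepsilon\nu(dz)/(\pi c_{II})$ in the bad state and $\varepsilon z\nu(dz)/((1-\pi)c_I)$ in the good state. Put the remaining mass on two conclusive values.

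*Garbling.* Let a binary signal have values $x_0,x_1$ with likelihood ratios $m_0<m_1$. Any signal with ratios in $[m_0,m_1]$ can be generated from it. Indeed, each message is $t_0x_0+t_1x_1$ with $t_0,t_1\ge0$. The messages integrate to $(1,1)=x_0+x_1$, so each $t_j$ integrates to one and serves as the message density given value $j$.

*Symmetry.* Exchanging good with bad and safe with risky inverts types, likelihood ratios, and distortions. It replaces $\nu$ by its *mirror image*, the image of $z\nu(dz)$ under $z\mapsto1/z$. It also reverses tie-breaking, but our arguments hold under either rule except where noted. In the lower bounds for general $\kappa$, we may therefore assume that $\kappa(m)\to\lambda$ as $m\to\infty$.

*The function $\phi$.* Put $s=1-(1-q)/\rho$. By (1), $q=q^\circ$ corresponds to $s=s_0$, where $\rho s^\lambda=q^\circ$ and $\lambda s^{\lambda-1}=1$. So $\phi$ is convex and continuously differentiable, with $1\le\phi'\le\lambda$ and $\phi(1)=\rho$. Moreover,

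$$1-q+\phi(q)\ \le\ 1-q+\frac{\lambda\phi(q)}{\phi'(q)}\ \le\ \rho\qquad(0\le q\le1).\tag{3}$$

For $q\ge q^\circ$, the middle term is $1-q+\rho s=\rho$. For $q\le q^\circ$, it is the increasing function $1+(\lambda-1)q$.

**Proof of Proposition 1.** Since $1/\lambda\le\kappa\le\lambda$, the agent's action on any message costs at most $\lambda\min\{zg,b\}$. This gives the first claim.

For the second, fix $\mu\in(1,\lambda)$ and an integer $K$. Take $Q>\mu$ so large that $\kappa(Q^2)>\mu$. For $j=1,\dots,K$, let $X_m=j$ have $b_j=cQ^j$ and $g_j=cQ^{-j}$, with $c$ chosen so that $\sum_jb_j=1$. The remaining good cases receive a conclusive value. Let $\nu$ put mass $1/b_j$ on $z_j=\mu Q^{2j}$ and mass $\mu/b_j$ on $z_j'=Q^{2j-1}$. As $Q\to\infty$,

$$V(z_j)\le\sum_{k\le j}b_k+z_j\sum_{k>j}g_k=b_j(1+O(1/Q)),\qquad V(z_j')\le\sum_{k<j}b_k+z_j'\sum_{k\ge j}g_k=O(b_j/Q).$$

Hence $0<L^*\le K+o(1)$.

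Suppose that value $j$ is withheld with probability $\theta_j$, and let $t=m\kappa(m)$ for the withheld message (any $t$ if it is never sent). The intervals $[z_j',z_j]$ are disjoint, so at least $K-1$ of them do not contain $t$. Consider the cases with $X_m=j$ for one such $j$.

When the score is disclosed, type $z_j$ plays safe, which contributes $(1-\theta_j)z_jg_j/b_j=(1-\theta_j)\mu$. When it is withheld, either $t>z_j$ and type $z_j$ plays safe, or $t<z_j'$ and type $z_j'$ plays risky. Either event contributes $\theta_j\mu$. Thus $L(f)\ge(K-1)\mu$. Choose $\mu$ and $K$ with $(K-1)\mu/K>\lambda'$, and then $Q$ large. ∎

**Proof of Proposition 2.** Take $M\ge\lambda$, set $u_0=M/\lambda$, and suppose that $\kappa-1$ is bounded away from zero on $(u_0,M]$. Define

$$H(u)=\exp\Big(-\int_u^M\frac{dt}{t(\kappa(t)-1)}\Big),\qquad u_0\le u\le M.$$

Then $(uH(u))'=u\kappa(u)H'(u)$ almost everywhere. Let $\nu_M$ put mass $H(u_0)$ on the type $u_0$, and mass $H'(u)\,du$ on the type $u\kappa(u)$ for $u\in(u_0,M)$. Its total mass is one. All types are at least one, so $L_0=1$.

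Consider a message with $g=1$ and $b=m\le M$. If $m>u_0$, the safe action is taken by the atom and by the types with $u<m$. The loss is

$$u_0H(u_0)+\int_{u_0}^mu\kappa(u)H'(u)\,du+m(1-H(m))=m.\tag{4}$$

If $m\le u_0$, every type has $z\ge m$, so the loss is at least $m$ whatever she does. Integrating over messages gives $L(f)\ge1$ whenever the machine's likelihood ratios are at most $M$.

Now let the machine flag all bad cases and a share $1/M$ of the good ones. Then $V(z)=\min\{z/M,1\}$, and

$$L^*\le H(u_0)/\lambda+1-H(u_0).\tag{5}$$

In the step specification, take $M=\lambda$. Messages with $m\le u_0=1$ then cost exactly $m$, so $L(f)=1$ for all $f$. We have $H(u_0)=s_0$, and (5) is an equality because all types outside the atom exceed $M$. As $s_0/\lambda=s_0^\lambda$, this gives $L^*=1/\rho$.

In a general specification, let $M\to\infty$. Then $\kappa\to\lambda$ uniformly on $[M/\lambda,M]$. So $H(u_0)\to s_0$, and the right side of (5) tends to $1/\rho$. ∎

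**Proof of Proposition 3.** *Reduction to a binary signal.* The measures $\sigma_1=(P_b-P_g)^+$ and $\sigma_0=(P_g-P_b)^+$ have the same mass $\tau$. Values with likelihood ratio one are equally likely in both states, and reporting the prior on them yields the first-best decision. So assume $\tau>0$. In state $y$, the pair $W$ of a high value $v_1$ and a low value $v_0$ has measure

$$\big(P_y(dv_1)\,\sigma_0(dv_0)+\sigma_1(dv_1)\,P_y(dv_0)\big)/\tau.$$

The difference between the two states is $(\sigma_1\sigma_0-\sigma_1\sigma_0)/\tau=0$. Hence $W$ is independent of $Y$, and by Assumption 2 also of $(Y,X_h)$. Conditioning on $W$ leaves the likelihood ratio of $X_m$ unchanged. Both $L(f)$ and $L^*$ are therefore averages over $W$ of the losses in binary problems. The agent need not see $W$, since her action depends on a message only through its score.

*Feasibility.* Fix a pair. Each $I_j$ is continuous and strictly increasing on $[0,\hat q_j]$, so Step 2 is well defined. In each state, the messages have total mass $q_0+q_1-i+w=1$. Since $a_j\phi'\le1$ on $[0,\hat q_j]$, high messages have ratios in $[1,1/a_1]$ and low messages have ratios in $[a_0,1]$. The garbling therefore exists.

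For the binary signal, $V(z)=1$ if $z\ge1/a_1$, and

$$V(z)=\frac{za_1(1-a_0)+a_0(1-a_1)}{1-a_0a_1}\qquad\text{if }a_0\le z\le1/a_1.$$

We show that each type $z$ loses at most $\rho V(z)$. By symmetry, it suffices to treat $z\ge1$.

*A bound at $z=1$.* We claim that

$$1-i\le\rho V(1).\tag{6}$$

This claim is symmetric in the two indices, so suppose that Step 2 stops at $w=0$ or at $q_1=\hat q_1$. Put $\alpha=1-q_0$ and $\beta=a_0\phi(q_0)$. Then $\alpha+\beta=1-i$ and $1-\beta=q_1+w\in[0,1]$. In both stopping cases, $i\ge I_1(1-\beta)$, which rearranges to $\alpha\le a_1\phi(1-\beta)$. Applying (3) at $1-\beta$ and at $q_0$ gives

$$\alpha+a_1\beta\le\rho a_1,\qquad \beta+a_0\alpha\le\rho a_0.$$

Adding these with weights $1-a_0$ and $1-a_1$ yields (6).

*All types $z\ge1$.* Such a type plays risky on low and uninformative messages. (A tie requires $m=z=1$ and does not affect the loss.) If $a_1=0$, high messages are conclusive, and she loses $1-q_1=1-i\le\rho V(1)\le\rho V(z)$.

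Now let $a_1>0$. Along the high messages, $m=1/(a_1\phi'(q))$ and $m\kappa(m)$ are nonincreasing in $q$. She therefore plays safe on an initial segment, of some length $t\le q_1$, and loses

$$J(z,t)=za_1\phi(t)+1-t.$$

Suppose that $z\ge1/a_1$, so that $V(z)=1$. If $t=0$, her loss is one. Otherwise, playing safe just below $t$ implies $z\le\lambda/(a_1\phi'(t))$, and (3) gives $J(z,t)\le\rho$.

Suppose instead that $1\le z\le1/a_1$. For $q\in(t,q_1)$ she plays risky, so $z\ge m\kappa(m)\ge1/(a_1\phi'(q))$. Thus $J(z,\cdot)$ is nondecreasing there, and $J(z,t)\le J(z,q_1)$. Both $J(z,q_1)$ and $V(z)$ are affine in $z$ on $[1,1/a_1]$. The inequality $J(z,q_1)\le\rho V(z)$ holds at the left endpoint by (6) and at the right endpoint by (3), so it holds throughout.

Integrating over types proves the guarantee. Proposition 2 gives the matching lower bound. ∎

**Proof of Proposition 4.** Take $\lambda'\in(1,\lambda)$ and define $p$ by $c_I(1-p)=\lambda'c_{II}p$. Let the outcome be good if $X_m=0$, bad if $X_m=X_h=1$, and bad with probability $p$ if $X_m=1$ and $X_h=0$. For small $\varepsilon$, set $P(X_h{=}0)=\varepsilon$ and $P(X_m{=}1)=\pi/(1-\varepsilon+\varepsilon p)$. Then $L^*=\varepsilon c_{II}p\,P(X_m{=}1)$.

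A message with $\theta=P(X_m{=}1\mid R)$ has score $\theta(1-\varepsilon+\varepsilon p)$. An agent with $X_h=0$ plays safe on it if $\kappa c_{II}\theta p>c_I(1-\theta p)$. As $(\theta,\varepsilon)\to(1,0)$, this condition becomes $\lambda>\lambda'$. So there is an $\eta>0$ such that it holds whenever $\theta\ge1-\eta$ and $\varepsilon\le\eta$. The loss given such a message is at least $\varepsilon c_I(1-\theta p)\ge\lambda'\varepsilon c_{II}p\,\theta$.

If $\theta<1-\eta$, the cases with $X_h=1$ contribute at least $(1-\varepsilon)\theta\min\{c_I\eta,c_{II}\}$. For small $\varepsilon$, this too is at least $\lambda'\varepsilon c_{II}p\,\theta$. The claim follows from $E[\theta]=P(X_m{=}1)$. ∎

**Proof of Remark 1.** Let $P'$ be the conditionally independent distribution with the same laws of $(Y,X_h)$ and $(Y,X_m)$. The loss of any fixed decision rule differs between $P$ and $P'$ by a factor of at most $\gamma$. Under $P$, the agent plays risky when $\xi m\kappa(m)\le Z$, for some $\xi=\xi(X_h,R)\in[\gamma^{-2},\gamma^2]$.

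Evaluate her rule under $P'$ and compare it with that of an agent with step distortion $\gamma^2\lambda$. If $m>1$ and she wrongly plays safe, so does the step agent. If $m>1$ and she wrongly plays risky, then $m\le\gamma^2Z$, so her loss is within a factor $\gamma^2$ of the minimum. The case $m<1$ is symmetric, and at $m=1$ either error costs a factor of at most $\gamma^2$. By Proposition 3, her loss under $P'$ is at most $\gamma^2\rho(\gamma^2\lambda)$ times the first-best loss under $P'$. Converting both losses to $P$ costs another factor $\gamma^2$. ∎

For the last proof, let $N(x)=\int\min\{zg,b\}\,\nu(dz)$ be the loss on a message $x$ labeled neutral, and $S(x)\ge N(x)$ the loss when it is labeled safe. Both are homogeneous of degree one, and $N$ is superadditive.

**Lemma A.1** (One-sided dilution). *Let nonzero $x_0,x_1$ have likelihood ratios $m_0<m_1$. Consider labeling $x_1+\eta x_0$ safe and $(1-\eta)x_0$ neutral, for $\eta\in[0,1)$, or labeling all of $x_0+x_1$ neutral. The infimum of the loss over these options is at most $N(x_0)+\rho N(x_1)$.*

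*Proof.* Write $x_1=(g_1,b_1)$. If $g_1=0$, take $\eta=0$. Otherwise, write the infimum as $N(x_0)+c$, and let $\psi$ be the linear function with $\psi(x_0)=N(x_0)$ and $\psi(x_1)=c$.

For $\eta<1$, the definition of $c$ gives $S(x_1+\eta x_0)\ge\psi(x_1+\eta x_0)$. For $\eta\ge1$, superadditivity gives

$$N(x_1+\eta x_0)\ge N(x_1+x_0)+(\eta-1)N(x_0)\ge\psi(x_1+\eta x_0).$$

So $S\ge\psi$ on the cone spanned by $x_0$ and $x_1$, and $N\ge\psi$ at $t_0x_0+t_1x_1$ whenever $t_0\ge t_1\ge0$.

Put $y(q)=(g_1\phi(q),b_1q)$ and $J(z,q)=zg_1\phi(q)+b_1(1-q)$. Let $\hat q$ minimize $J(m_0,\cdot)$ on $[0,1]$. For $q<\hat q$, the vector $y'(q)$ has likelihood ratio in $[m_0,m_1]$ and so lies in the cone. The $x_1$-coordinate of $x_1-y(\hat q)$ is nonnegative, because it has the sign of

$$b_1(1-\hat q)-m_0g_1(1-\phi(\hat q))\ \ge\ (b_1-m_0g_1)(1-\hat q)\ \ge\ 0.$$

Hence, for large $K$,

$$c+KN(x_0)=\psi(x_1+Kx_0)\le\int_0^{\hat q}S(y'(q))\,dq+N\big(x_1-y(\hat q)+Kx_0\big).$$

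Bound the last term by the loss of the rule that plays safe exactly when $z<m_0$. This loss is linear in the message and the rule is optimal for $x_0$, so $KN(x_0)$ cancels. We bound what remains type by type.

A type $z<m_0$ plays safe throughout and contributes $zg_1$. A type $z\ge m_0$ contributes $J(z,t)$, where $t\le\hat q$ is the length of the initial segment on which she follows the safe label. If $z\ge m_1$, then either $t=0$ or $z\le\lambda m_1/\phi'(t)$, and (3) gives $J(z,t)\le\rho b_1$.

If $m_0\le z\le m_1$, then $J(z,t)\le J(z,\hat q)$ as in the proof of Proposition 3. The affine function $J(z,\hat q)$ is at most $\rho zg_1$ at $z=m_1$ by (3), and at $z=m_0$ because $J(m_0,\hat q)\le J(m_0,1)=\rho m_0g_1$. Every type thus contributes at most $\rho\min\{zg_1,b_1\}$, and $c\le\rho N(x_1)$. ∎

**Proof of Proposition 5.** *Upper bounds.* For part 1, take any algorithm with two messages. Dilute its output as in Proposition 3, and evaluate the result under the step function $\kappa$. The loss is at most $\rho$ times the undistorted loss of the original algorithm.

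Now apply the pairing step to the diluted score. This expresses its loss as an average of the losses of uninformative signals and of binary signals. Each binary signal has one ratio above one and one below, so the step distortion on it coincides with that of the labels safe and risky. Each is a garbling of the original algorithm, because its ratios lie in the original range. At least one of these signals does no worse than the average.

For part 2, let the two messages be $x_0$ and $x_1$. If their ratios agree, label both neutral. Otherwise, Lemma A.1 and its mirror image give the bounds $N(x_0)+\rho N(x_1)$ and $\rho N(x_0)+N(x_1)$. The smaller is at most $\frac{1+\rho}{2}(N(x_0)+N(x_1))$.

For part 3, we may assume that the three messages $x_1,x_2,x_3$ have strictly increasing ratios, since otherwise part 2 applies. Apply Lemma A.1 to $x_2$ and $x_3$. This leaves a nonzero neutral message with a ratio above that of $x_1$. Apply the mirror image of the lemma to $x_1$ and this message. Up to an arbitrarily small error, the loss is at most $\rho N(x_1)+N(x_2)+\rho N(x_3)$.

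*Lower bounds.* Take $\nu_M$ from the proof of Proposition 2, with $\kappa\equiv\lambda$ on $(u_0,M]$. A message $(g,b)$ with ratio $m\le M$ costs at least $b$ under the safe label, by (4) and the line following it. Under the risky label, $m/\lambda\le u_0$, so all types play risky and it costs $b$. This uses the tie-breaking rule only if $m=M$.

With $M=\lambda$ and the flagging machine, every option in part 1 therefore costs at least one, while $L_2^*=L^*=1/\rho$.

For parts 2 and 3, let $\nu$ be the sum of $\nu_M$ and its mirror image, for large $M$. Let the machine have the two values $(1-\theta,\theta)$ and $(\theta,1-\theta)$, where $\theta=1-1/M$. All messages then have ratios strictly between $1/M$ and $M$. So a message labeled safe or risky costs at least $b+g$. A neutral message costs

$$b+g-\int(b-zg)^+\nu_M(dz)-\int(g-zb)^+\nu_M(dz).$$

As $z\ge1$ under $\nu_M$, at most one of these integrals is positive. The message is a combination of the machine's two values with weights in $[0,1]$, so either integral is at most

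$$G=\int\big(\theta-z(1-\theta)\big)^+\nu_M(dz)=s_0\Big(1-\frac1M-\frac1\lambda\Big).$$

There is only one neutral label, so $L(f)\ge2-G$ for all $f$. An undistorted agent gains $G$ on each machine value, so $L_2^*=L_3^*=2-2G$. As $M\to\infty$, we have $G\to s_0(1-1/\lambda)=1-1/\rho$, and $(2-G)/(2-2G)\to(1+\rho)/2$. ∎
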